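# How Fast Can Gradient Descent with Logistic Loss Fit Two-Layer Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many steps gradient descent needs to bring the logistic loss of a fixed-width two-layer network below $\varepsilon$, starting from any point whose loss on $n$ examples is at most $0.47/n$. With smoothed ReLUs, we show that the number of steps need not depend on $\varepsilon$ at all. With ReLUs, we show that $O(\log\log(1/\varepsilon))$ steps suffice, and that in the worst case no choice of step-sizes does better. The ReLU upper bound extends to deep networks.

## 1 Introduction

A network trained with the logistic loss approaches zero training loss only as its weights grow without bound. Analyses that keep the weights near their initial values therefore cannot describe the end of training at a fixed width. Chatterji, Long and Bartlett [CLB21a] gave an analysis that can. They considered two-layer networks with Huberized ReLUs and fixed output weights. Their main theorem says that if the initial loss is at most $n^{-1-C_1}$, for a large constant $C_1$, then gradient descent with loss-dependent step-sizes reaches loss $\varepsilon$ in $O(1/\varepsilon)$ steps.

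In this paper we find the best dependence on $\varepsilon$ that a choice of step-sizes can give in this setting. We assume only that the initial loss is at most $0.47/n$. The width is arbitrary, and the data need not be linearly separable.

Our first result concerns the Huberized ReLU. After a number of steps that does not depend on $\varepsilon$, one more step brings the loss below $\varepsilon$.

Our second result also covers the ReLU, a case left open in [CLB21a]. A step-size computed from the current loss gives loss $\exp(-e^{\Omega(t)})$ at every iteration $t$. Our third result shows that, for the ReLU, this doubly exponential decay cannot be improved. Our fourth extends the doubly exponential bound to deep ReLU networks with all layers trained.

The proofs rest on the following ideas. The negative gradient has the same shape as the parameter vector, so it can itself be read as a network. If that network classifies the training data correctly, a long enough step makes the loss as small as we like. If it does not, the gradient makes a substantial angle with the weights, and a short step increases the normalized margin. The normalized margin is bounded, so the second case cannot persist.

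With ReLUs the gradient may never classify the data correctly. We instead take steps whose length is a fixed fraction of the norm of the weights, so that the norm grows geometrically. A single such step can decrease the normalized margin, and the difficulty is to show that infinitely many decreases do not add up. We prove an approximate ascent inequality over windows of many steps, with constants that do not depend on the geometry of the data. We then find a value of the normalized margin through which no window can descend.

Work after [CLB21a] treated deep networks [CLB21b, CZW+25] and relaxed the initial condition to $O(1/n)$ for smooth activations [CWM+24]. The rates in those papers, for general data, are $1/t$ up to logarithmic factors. The closest predecessor of our first result is due to Zhang, Wu, Lin and Bartlett [ZWLB25]. They obtained step counts independent of $\varepsilon$ for linear predictors and for two-layer networks with leaky activations, in both cases on linearly separable data. For general ReLU networks, Schechtman and Schreuder [SS25] analyzed constant step-sizes under the assumption that the normalized margin stays bounded away from zero. We prove this property, for step-sizes that grow without bound.

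The smoothed margin that we use, and the idea of proving that its normalized version increases, are due to Lyu and Li [LL20]. Ji and Telgarsky [JT20] showed that the gradient aligns with the weights in the limit of gradient flow. Our first result uses a finite-time form of this alignment.

Section 2 states the results, and Sections 3–5 prove Theorems 1–3. Section 6 describes further related work, and Section 7 lists open questions. The appendices contain routine estimates and the proof for deep networks.

## 2 Preliminaries and Main Results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{conv}$ for the convex hull, and $e_i$ for the standard basis vectors. The logistic loss is $\ell(z)=\log(1+e^{-z})$.

### 2.2 The Setting

The network has $d$ inputs and $2p$ hidden units. For $0\le h\le 1/p$, let
$$
\phi_h(z)=\begin{cases}0&\text{if } z\le 0,\\ z^2/(2h)&\text{if } 0<z\le h,\\ z-h/2&\text{if } z>h.\end{cases}
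$$
The Huberized ReLU of [CLB21a] is the case $h=1/p$. The ReLU is the case $h=0$, for which we use the usual convention $\phi_0'(0)=0$. The output weights are fixed, with $u_i=1$ for $i\le p$ and $u_i=-1$ for $i>p$. The trained parameters are $\theta=(v_1,b_1,\dots,v_{2p},b_{2p})\in\mathbb R^D$, where $D=2p(d+1)$, and
$$
f_\theta(x)=\sum_{i=1}^{2p}u_i\,\phi_h(v_i\cdot x+b_i).
$$
We write $f^0_\theta$ for the same network with $\phi_0$ in place of $\phi_h$.

The training set is any sequence of $n\ge2$ examples $(x_s,y_s)\in\mathbb S^{d-1}\times\{-1,1\}$. The loss and the iterates are
$$
L(\theta)=\frac1n\sum_{s=1}^n\ell(y_sf_\theta(x_s)),\qquad \theta^{(t+1)}=\theta^{(t)}-\alpha_t\nabla L(\theta^{(t)}),
$$
and $L_t=L(\theta^{(t)})$. Our bounds use the *normalized margin*
$$
\gamma(\theta)=\frac{\ell^{-1}(nL(\theta))-ph/2}{2\sqrt p\,\|\theta\|},
$$
which is at most $1$ by Lemma 6 below. It is positive at $\theta^{(1)}$ exactly when
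$$
L_1<\frac{\ell(ph/2)}{n}.\tag{1}
$$
Condition (1) holds whenever $L_1\le0.47/n$. For the ReLU it reads $L_1<(\log2)/n$.

### 2.3 A Bound That Does Not Depend on the Accuracy

Let
$$
M_t=\min_s\;y_s\,f^0_{-\nabla L(\theta^{(t)})}(x_s).
$$
This is the margin of the ReLU network whose parameters are the negative gradient. It can be computed in one forward pass.

**Theorem 1.** *Let $0<h\le1/p$, assume (1), and let $\gamma=\gamma(\theta^{(1)})$. With step-sizes $\alpha_t=h/(48L_t)$, both of the following hold.*

*(a) For all $t\ge1$, $\;L_t\le L_1\exp(-ph\gamma^2(t-1)/48)$.*

*(b) There is an iteration*
$$
t\le 1+\frac{48\,\|\theta^{(1)}\|}{\sqrt p\,h\,\gamma}\;e^{2/\gamma^2}
$$
*with $M_t>0$. At any such iteration, for every $\varepsilon\in(0,1)$,*
$$
L\big(\theta^{(t)}-\alpha\nabla L(\theta^{(t)})\big)\le\varepsilon\quad\text{for all}\quad\alpha\ge\frac{\log(1/\varepsilon)+2\sqrt p\,\|\theta^{(t)}\|+1}{M_t}.
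$$

Thus, for $h=1/p$, the $O(1/\varepsilon)$ steps of [CLB21a, Theorem 1] are replaced by
$$
O\left(1+\min\left\{\frac{\log(1/\varepsilon)}{\gamma^2},\ \frac{\sqrt p\,\|\theta^{(1)}\|}{\gamma}\,e^{2/\gamma^2}\right\}\right).
$$
Only the last step-size depends on $\varepsilon$. Part (a) adapts known arguments for step-sizes of order $1/L_t$ (see Section 6). The main new statement is Part (b).

### 2.4 A General Bound

The next theorem bounds every iterate, and its constants do not depend on $h$. Let $N=16^pn^2+D$.

**Theorem 2.** *Let $0\le h\le1/p$ and assume (1). Let $0<\gamma\le\gamma(\theta^{(1)})$ and $0<Q\le(\gamma N^{-D})^{60D}$. With step-sizes*
$$
\alpha_t=\frac{Q\log(1/L_t)}{p\,L_t},
$$
*for all $t\ge1$ we have $\gamma(\theta^{(t)})\ge\gamma/2$ and*
$$
L_t\le\frac1n\exp\left(-\gamma\sqrt p\,\|\theta^{(1)}\|\left(1+\frac{Q\gamma^2}{2}\right)^{t-1}\right).
$$
*The same holds if any of the step-sizes are enlarged, provided that each enlarged step ends at a point $\theta$ with $\gamma(\theta)\ge\gamma$.*

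For a fixed architecture, the admissible $Q$ is polynomial in $\gamma/n$. It involves no separation or general-position property of the inputs. It is, however, exponentially small in a polynomial of $D$.

### 2.5 A Matching Lower Bound

**Theorem 3.** *Let $h=0$, $d=3$, $n=4$ and $p=2$. For all $r\in(0,1/\sqrt2\,]$ and $A\ge4$, there are a training set and a point $\theta^{(1)}$, with $L_1=\ell(A)$ and $r/23\le\gamma(\theta^{(1)})\le r$, such that every sequence of nonnegative step-sizes gives*
$$
L_t\ge\tfrac12\exp\left(-A(1+2r^2)^{t-1}\right)\quad\text{for all }t\ge1.
$$

So with ReLUs, $\Omega(\gamma^{-2}\log\log(1/\varepsilon))$ steps can be necessary as $\varepsilon\to0$. This holds however small the initial loss is, and even if the step-sizes are chosen with knowledge of the data and of $\varepsilon$. The optimal worst-case dependence on $\varepsilon$ is therefore $\Theta(1)$ for $h>0$ and $\Theta(\log\log(1/\varepsilon))$ for $h=0$.

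### 2.6 Deep Networks

Here $f_\theta$ is a fully connected ReLU network with $k\ge2$ layers of weights, all trained, and with biases in the first layer only. Gradients are computed by backpropagation.

**Theorem 4.** *There is a constant $C$, depending only on the architecture, such that the following holds. Suppose that $L_1<(\log2)/n$. Let $0<\gamma\le\min\{1,\ \ell^{-1}(nL_1)/\|\theta^{(1)}\|^k\}$ and $0<Q\le(\gamma/n)^C$. With step-sizes $\alpha_t=Q\|\theta^{(t)}\|^{2-k}/L_t$, for all $t\ge1$,*
$$
L_t\le\frac1n\exp\left(-\frac\gamma2\,\|\theta^{(1)}\|^k\left(1+\frac{Q\gamma}2\right)^{k(t-1)}\right).
$$

The proof is in Appendix B.

## 3 Proof of Theorem 1

We first rescale the parameters. We then collect some estimates, which are used again in Section 4.

### 3.1 Rescaling and Additional Definitions

Let $w=2\sqrt p\,\theta$. Let $x_{is}\in\mathbb R^D$ have $i$th block $(x_s,1)/(2\sqrt p)$ and all other blocks zero. For fixed $s$, these $2p$ vectors are orthogonal and have norm $1/\sqrt{2p}$. The margin of example $s$ is
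$$
F_s(w)=y_s\sum_iu_i\,\phi_h(x_{is}\cdot w).
$$
Let $F=(F_1,\dots,F_n)$. Let $F_s^0$ be $F_s$ with $\phi_0$ in place of $\phi_h$, and let $m=\min_sF^0_s$. The function $m$ is positively homogeneous.

For $z\in\mathbb R^n$, define a smoothed minimum and a probability vector by
$$
\psi(z)=\ell^{-1}\Big(\sum_s\ell(z_s)\Big),\qquad\lambda_s(z)=\frac{\ell'(z_s)}{\sum_q\ell'(z_q)}.
$$
With $\kappa=ph/2\le1/2$, set
$$
\rho(w)=\psi(F(w))-\kappa,\qquad g(w)=\sum_s\lambda_s(F(w))\,\nabla F_s(w).
$$
Write $w_t$ for the $t$th iterate, $R_t=\|w_t\|$, $g_t=g(w_t)$ and $\gamma_t=\rho(w_t)/R_t=\gamma(\theta^{(t)})$. Gradient descent becomes
$$
w_{t+1}=w_t+\eta_tg_t,\qquad\eta_t=\frac{4p\alpha_t}{n}\sum_s|\ell'(F_s(w_t))|.\tag{2}
$$

### 3.2 Technical Tools

We have $|\ell'(z)|\le\ell(z)\le e^{-z}$ for all $z$, and $|\ell'(z)|\ge e^{-z}/2\ge\ell(z)/2$ for $z\ge0$. Hence, for $r\ge0$,
$$
\ell(z-r)\le e^r\ell(z)\ \text{ for all } z,\qquad\ell(z+r)\le e^{-r/2}\ell(z)\ \text{ for } z\ge0.\tag{3}
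$$
The next two lemmas are proved in Appendix A.

**Lemma 5.** *For all $z,z'\in\mathbb R^n$:*

1. *$\psi(z)\le\min_sz_s$. Also $\psi(z)\ge\min_sz_s-\log(2n)$ if the right-hand side is nonnegative.*
2. *$\psi(z')\ge\psi(z)-2\|z-z'\|_\infty$ if the right-hand side is nonnegative.*
3. *$\nabla\psi(z)=S(z)\lambda(z)$ for a scalar $S(z)\ge1$.*
4. *$\|\lambda(z)-\lambda(z')\|_1\le4\|z-z'\|_\infty$.*
5. *If $\min_qz_q\ge0$, then $\lambda_s(z)\le2\exp(\min_qz_q-z_s)$.*

**Lemma 6.** *For all $w$ and $s$:*

1. *$F_s$, $F_s^0$ and $m$ are $1$-Lipschitz, and $\|\nabla F_s(w)\|,\|g(w)\|\le1$. If $h>0$, then $\nabla F_s$ is $1/(2ph)$-Lipschitz.*
2. *$|F_s(w)-F^0_s(w)|\le\kappa$, $\;\rho(w)\le m(w)\le\|w\|$, and $w\cdot g(w)\ge\rho(w)$.*
3. *If $\rho(w)>0$, then $\|w\|\ge3/4$, and the loss at $w$ satisfies $e^{-2\|w\|}\le L\le e^{-\rho(w)}/n$.*

Suppose that $\gamma_t>0$ and $\alpha_t\ge0$. Then every $F_s(w_t)$ is positive. Using this in (2), and using $R_{t+1}\ge w_{t+1}\cdot w_t/R_t$, we get
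$$
2p\alpha_tL_t\le\eta_t\le4p\alpha_tL_t,\qquad R_{t+1}\ge R_t+\eta_t\gamma_t.\tag{4}
$$
The mean value theorem and Lemma 5(3) give, for any $w$ and $w'$,
$$
\rho(w')-\rho(w)=S^*\sum_s\lambda_s^*\big(F_s(w')-F_s(w)\big),\tag{5}
$$
where $S^*\ge1$ and $\lambda^*=\lambda(z^*)$ for some $z^*$ on the segment from $F(w)$ to $F(w')$.

**Lemma 7.** *If $h>0$, then*
$$
\rho(w+\Delta)-\rho(w)\ge g(w)\cdot\Delta-\frac{5\|\Delta\|^2}{ph}
$$
*whenever the right-hand side is nonnegative.*

**Proof.** Take $w'=w+\Delta$ in (5). By Lemmas 5(4) and 6(1), replacing $\lambda^*$ with $\lambda(F(w))$ changes the sum by at most $4\|\Delta\|^2$. After this replacement the sum is at least $g(w)\cdot\Delta-\|\Delta\|^2/(4ph)$. Now use $ph\le1$ and $S^*\ge1$. ∎

Let $g_t^\perp$ be the component of $g_t$ orthogonal to $w_t$. The next lemma shows that any misalignment increases the normalized margin.

**Lemma 8.** *If $h>0$, $\gamma_t>0$ and $0\le\eta_t\le ph/12$, then*
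$$
\gamma_{t+1}\ge\gamma_t+\frac{\eta_t\|g_t^\perp\|^2}{2R_{t+1}}.
$$

**Proof.** We split the step into a tangential move and a dilation. Write $w_{t+1}=\chi w'$, where
$$
\chi=1+\frac{\eta_t\,g_t\cdot w_t}{R_t^2}\ge1,\qquad w'=w_t+\eta'g_t^\perp,\qquad\eta'=\eta_t/\chi.
$$
Lemma 7 gives $\rho(w')\ge\rho(w_t)+\frac7{12}\eta'\|g_t^\perp\|^2$. Since $R_t\ge3/4$ and $\eta'\le1/12$,
$$
\|w'\|\le R_t+\frac{\eta'^2\|g_t^\perp\|^2}{2R_t}\le R_t+\frac{\eta'\|g_t^\perp\|^2}{18}.
$$
Together with $\gamma_t\le1$ and $\eta'/\|w'\|=\eta_t/R_{t+1}$, these bounds show that $\rho(w')/\|w'\|$ is at least the right-hand side of the claim.

It remains to treat the dilation. As long as $\rho(cw')>0$, Lemmas 5(3) and 6(2) give $c\,\frac{d}{dc}\rho(cw')\ge\rho(cw')$. So $\rho(cw')/c$ is nondecreasing for $c\ge1$, and $\gamma_{t+1}\ge\rho(w')/\|w'\|$. ∎

### 3.3 The Proof

If $\gamma_t>0$, then (4) gives $ph/24\le\eta_t\le ph/12$. By Lemma 8 and induction, $\gamma_t\ge\gamma$ for all $t$. By (4) again,
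$$
R_t\ge R_1+\frac{ph\gamma(t-1)}{24}.\tag{6}
$$
Hence $\rho(w_t)\ge\gamma R_t\ge\rho(w_1)+ph\gamma^2(t-1)/24$. Since $nL_t=\ell(\rho(w_t)+\kappa)$, Part (a) follows from (3).

For Part (b), note that $M_t$ is a positive multiple of $m(g_t)$. Suppose that $m(g_t)\le0$, and let $g_t^\parallel=g_t\cdot w_t/R_t\ge\gamma_t$. As $m$ is homogeneous and $1$-Lipschitz,
$$
0\ge m(g_t)\ge g_t^\parallel\,\frac{m(w_t)}{R_t}-\|g_t^\perp\|\ge g_t^\parallel\gamma_t-\|g_t^\perp\|.
$$
It follows that $\|g_t^\perp\|\ge\gamma_t^2$ and that $\|g_t^\perp\|\ge\gamma_t\|g_t\|/\sqrt2$. Since $\eta_t\|g_t\|\ge R_{t+1}-R_t$, Lemma 8 gives
$$
\gamma_{t+1}\ge\gamma_t+\frac{\gamma_t^3}{2\sqrt2}\cdot\frac{R_{t+1}-R_t}{R_{t+1}}.
$$
We have $R_{t+1}/R_t\le10/9$, so the last fraction is at least $0.9\log(R_{t+1}/R_t)$. Therefore $\gamma_{t+1}\ge\gamma_t(1+x)$, where $x=0.3\gamma_t^2\log(R_{t+1}/R_t)\le1/30$. Using $(1+x)^{-2}\le1-2x+3x^2\le1-5x/3$, we obtain
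$$
\frac1{\gamma_{t+1}^2}\le\frac1{\gamma_t^2}-\frac12\log\frac{R_{t+1}}{R_t}.
$$
If $M_1,\dots,M_{t-1}\le0$, summing these inequalities gives $R_t\le R_1e^{2/\gamma^2}$. Comparing with (6), and recalling that $R_1=2\sqrt p\,\|\theta^{(1)}\|$, gives the stated bound on the first $t$ with $M_t>0$.

Finally, take a step of size $\alpha$ from an iterate with $M_t>0$. By homogeneity and Lemma 6, every example then has margin at least $\alpha M_t-R_t-\kappa$. For the stated $\alpha$ this is at least $\log(1/\varepsilon)$, so the loss is at most $\varepsilon$. ∎

## 4 Proof of Theorem 2

The main task is to keep the normalized margin above $\gamma/2$. We divide the iterations into windows. While the weights are of moderate size, the windows are short and each loses very little margin. Once the weights are large, each window has length proportional to their norm.

### 4.1 Additional Definitions

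Set
$$
\zeta=(\gamma N^{-D})^4,\qquad\delta=\zeta^{6D},\qquad R_*=\frac1{\delta\zeta^2},\qquad\Gamma=\frac1{4\zeta}.
$$
Since $N\ge68$, $N\ge D\ge4$ and $\gamma\le1$, we have $576D^3N^D\zeta\le1$ and $\Gamma\ge2+\log(2n/\zeta)$.

The linear pieces of the ReLU network are the vectors
$$
c_{s,\sigma}=y_s\sum_iu_i\sigma_ix_{is},\qquad 1\le s\le n,\quad\sigma\in\{0,1\}^{2p}.
$$
They form a set $\mathcal C$ of at most $4^pn$ vectors, each of norm at most $1$. Let $\mathcal H=\{F_1^0,\dots,F_n^0,m\}$. At every $w$, each $H\in\mathcal H$ equals $c\cdot w$ for some $c\in\mathcal C$. Define
$$
\partial_rH(w)=\operatorname{conv}\{c\in\mathcal C:|c\cdot w-H(w)|\le r\}.
$$
Because $H$ is $1$-Lipschitz,
$$
\partial_rH(w')\subseteq\partial_{r+2\|w-w'\|}H(w).\tag{7}
$$

### 4.2 Technical Tools

**Lemma 9.** *For all $w$ and $s$, $\nabla F_s(w)\in\partial_{ph}F_s^0(w)$. If $\rho(w)\ge0$, then $g(w)$ is within distance $2\zeta$ of $\partial_\Gamma m(w)$.*

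**Proof.** Let $z_i=x_{is}\cdot w$, and let the $\sigma_i$ be independent Bernoulli variables with means $\phi_h'(z_i)$. Then $\nabla F_s(w)=\mathbb E\,c_{s,\sigma}$. Almost surely $0\le\phi_0(z_i)-\sigma_iz_i\le h$ for all $i$. Half of the $u_i$ have each sign, so $|c_{s,\sigma}\cdot w-F_s^0(w)|\le ph$. This proves the first claim.

If $F^0_s(w)\le m(w)+\Gamma-1$, the first claim gives $\nabla F_s(w)\in\partial_\Gamma m(w)$. Every other example has $F_s(w)-\min_qF_q(w)\ge\log(2n/\zeta)$. By Lemma 5(5), these examples have total weight at most $\zeta$. Moving their weight to an example that attains $m(w)$ changes $g(w)$ by at most $2\zeta$. ∎

The next lemma is the main tool. It cuts any Lipschitz curve into blocks, so that the chord of each block is almost parallel to every nearby hyperplane from a given family. Its constants do not depend on the angles between the hyperplanes.

**Lemma 10.** *Let $\mathcal A\subset\mathbb R^D$ be a set of at most $N-D$ vectors of norm at most $2$. Let $0<\zeta\le1/(576D^3N^D)$ and $\delta=\zeta^{6D}$. For every $1$-Lipschitz curve $w:[0,T]\to\mathbb R^D$ with $T>0$, there are times $0=\tau_0<\dots<\tau_J=T$ and numbers $E_j\ge0$ with $\sum_jE_j\le\zeta T$ such that, for all $j$ and all $c\in\mathcal A$,*
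$$
|c\cdot w(\tau_{j-1})|\le4(\tau_j-\tau_{j-1})+\delta T\quad\Longrightarrow\quad|c\cdot(w(\tau_j)-w(\tau_{j-1}))|\le E_j.
$$

**Proof.** Replacing $w(\tau)$ by $w(T\tau)/T$, we may assume that $T=1$. Let $\omega=\zeta^2/(8D^2)$, and call $\omega e_1,\dots,\omega e_D$ the *padding vectors*. For $0\le k\le2D$, let $r_k=\zeta^{3(2D-k)}$, so that $r_0=\delta$. Let $\mathcal B_k(\tau)$ consist of the padding vectors and all $c\in\mathcal A$ with $|c\cdot w(\tau)|\le r_k$.

Let $V_k(\tau)$ be the largest absolute determinant of $D$ vectors from $\mathcal B_k(\tau)$. Then $\omega^D\le V_0(\tau)\le\dots\le V_{2D}(\tau)\le2^D$. So for each $\tau$ there is a $k<2D$ with
$$
V_{k+1}(\tau)/V_k(\tau)\le(2/\omega)^{1/2}=4D/\zeta.\tag{8}
$$

*The blocks.* Given $\tau_{j-1}<1$, choose $k=k_j$ satisfying (8) at $\tau_{j-1}$, and choose a basis $B=(b_1,\dots,b_D)$ attaining $V_k(\tau_{j-1})$. We call $(k,B)$ the *label* of block $j$. A time $\tau$ *matches* the label if $|b_i\cdot w(\tau)|\le r_k$ for every $b_i$ that is not a padding vector. The matching times form a closed set that contains $\tau_{j-1}$.

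Let $\tau'$ be the last matching time that is at most $\min\{\tau_{j-1}+r_{k+1}/8,\,1\}$, and set $\tau_j=\min\{\tau'+r_k,\,1\}$. Every block but the last has duration at least $\delta$, so the construction ends.

*The error of one block.* Let $l_j=\tau_j-\tau_{j-1}$ and $\Delta=w(\tau_j)-w(\tau_{j-1})$. A padding vector $b_i$ has $|b_i\cdot\Delta|\le\omega l_j$. Any other $b_i$ has $|b_i\cdot\Delta|\le4r_k$, because $\tau_{j-1}$ and $\tau'$ both match and $\tau_j-\tau'\le r_k$.

Let $c$ satisfy the hypothesis of the implication. Since $4l_j+\delta\le r_{k+1}/2+5r_k\le r_{k+1}$, we have $c\in\mathcal B_{k+1}(\tau_{j-1})$. By Cramer's rule and (8), the coordinates of $c$ in the basis $B$ are at most $4D/\zeta$ in absolute value. So the implication holds with
$$
E_j=\frac{4D^2}{\zeta}\,(4r_{k_j}+\omega l_j).
$$

*The total error.* Suppose that a later block has the same label as block $j$. Its starting time matches the label and comes after $\tau'$. By the choice of $\tau'$, that time exceeds $\tau_{j-1}+r_{k+1}/8$. Hence each label $(k,B)$ is used at most $9/r_{k+1}$ times. There are at most $2DN^D$ labels, so $\sum_jr_{k_j}\le18DN^D\zeta^3$. Therefore
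$$
\sum_jE_j\le288D^3N^D\zeta^2+\zeta/2\le\zeta.\qquad∎
$$

This gives a substitute for the usual descent lemma.

**Lemma 11.** *Let $H=\sum_s\pi_sH_s$ be a convex combination of functions $H_s\in\mathcal H$. Consider iterations $a\le t<b$ of (2), and let $T=\sum_{t=a}^{b-1}\eta_t>0$. Suppose that, for each such $t$, we have $0\le\eta_t\le\delta T/8$ and $g_t$ is within distance $\xi$ of $\sum_s\pi_s\,\partial_{\delta T/4}H_s(w_t)$. Then*
$$
H(w_b)-H(w_a)\ge\frac{\|w_b-w_a\|^2}{T}-(\zeta+\xi)T.
$$

**Proof.** Join the iterates by the curve that moves with velocity $g_t$ for time $\eta_t$. Apply Lemma 10 with $\mathcal A=\{c-c':c,c'\in\mathcal C\}$. Consider block $j$, with starting point $z$, chord $\Delta_j$ and duration $l_j$. Let $K_s=\partial_{2l_j+\delta T/2}H_s(z)$.

Any two of the vectors $c,c'$ that generate $K_s$ satisfy $|(c-c')\cdot z|\le4l_j+\delta T$. Hence $|(c-c')\cdot\Delta_j|\le E_j$, and by convexity this holds for all $c,c'\in K_s$.

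Along the chord, $H_s$ is piecewise linear, and by (7) each of its pieces is given by a vector in $K_s$. So $H_s(z+\Delta_j)-H_s(z)=\hat c_s\cdot\Delta_j$ for some $\hat c_s\in K_s$.

If step $t$ overlaps the block, then $\|w_t-z\|\le l_j+\delta T/8$. By (7), $g_t$ is then within $\xi$ of the convex set $\sum_s\pi_sK_s$. The same is true of the average velocity $\Delta_j/l_j$. Combining these facts,
$$
H(z+\Delta_j)-H(z)\ge\frac{\|\Delta_j\|^2}{l_j}-\xi l_j-E_j.
$$
Sum over $j$. By the Cauchy–Schwarz inequality, $\sum_j\|\Delta_j\|^2/l_j\ge\|w_b-w_a\|^2/T$. ∎

### 4.3 The Proof

**Proposition 12.** *Consider a finite run of (2) in which $\gamma_1\ge\gamma$ and every step satisfies $0\le\eta_t\le\zeta^{14D}R_t$. Then $\gamma_t\ge\gamma/2$ at every iterate.*

A *window* starting at iterate $a$ ends at the first $b$ for which $T=\sum_{t=a}^{b-1}\eta_t$ reaches a target. The target is $\zeta/2$ if $R_a<R_*$, and $\zeta R_a$ otherwise. The first window starts at $1$, and each later window starts where the previous one ended. The run may stop before its last window is complete. We treat the two kinds of window in turn.

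**Lemma 13.** *If $R_a<R_*$ and $\gamma_a\ge3\gamma/4$, then $\gamma_t\ge\gamma/2$ throughout the window. If the window is complete, then*
$$
\gamma_b\ge\gamma_a-\frac{20\zeta}{\gamma}\log\frac{R_b}{R_a}.
$$

**Proof.** Each step of the window has $\eta_t\le2\zeta^{14D}R_*\le\delta\zeta^2/16$. So $T\le\zeta$ and $\|w_t-w_a\|\le\zeta$. By Lemma 5(2) and $R_a\ge3/4$,
$$
\gamma_t\ge\frac{\gamma_aR_a-2\zeta}{R_a+\zeta}\ge\gamma_a-4\zeta\ge\gamma/2.
$$
Now suppose that the window is complete, and let $\nu=(R_b-R_a)/T$. By (4),
$$
\gamma/2\le\gamma_a-4\zeta\le\nu\le\|w_b-w_a\|/T\le1.
$$
We claim that
$$
\rho(w_b)-\rho(w_a)\ge T(\nu^2-6\zeta).\tag{9}
$$

If $ph>\delta\zeta/8$, then $\eta_t\le\zeta ph/2$. Lemma 7 gives $\rho(w_{t+1})-\rho(w_t)\ge\eta_t\|g_t\|^2-3\zeta\eta_t$. Summing and applying the Cauchy–Schwarz inequality gives (9).

If $ph\le\delta\zeta/8$, then $ph\le\delta T/4$. Take $\lambda^*$ from (5) for the pair $w_a,w_b$. By Lemmas 5(4) and 9, each $g_t$ is within $4\zeta$ of $\sum_s\lambda_s^*\,\partial_{\delta T/4}F_s^0(w_t)$. Also $\eta_t\le\delta T/8$. Lemma 11 gives
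$$
\sum_s\lambda_s^*\big(F_s^0(w_b)-F_s^0(w_a)\big)\ge T(\nu^2-5\zeta).
$$
Replacing $F^0_s$ by $F_s$ costs at most $ph\le\zeta T$. Since $\nu^2\ge6\zeta$ and $S^*\ge1$, equation (5) gives (9).

From (9) and $\nu^2\ge\gamma_a\nu-4\zeta$, we get $\rho(w_b)\ge\gamma_aR_b-10\zeta T$. The lemma follows because
$$
\frac T{R_b}\le\frac2\gamma\cdot\frac{R_b-R_a}{R_b}\le\frac2\gamma\log\frac{R_b}{R_a}.\qquad∎
$$

These losses cannot be summed over an unbounded range of norms, so large weights need another argument. Consider the distances from the origin to the convex hulls of the nonempty subsets of $\mathcal C$. By Carathéodory's theorem, subsets of size at most $D+1$ already give all of these distances. Hence there are at most $|\mathcal C|^{D+1}<N^D$ distinct values. With $\beta=\gamma/(8N^D)$, we can therefore fix an interval
$$
(\mu-\beta,\mu+\beta)\subset[\gamma/2,\,3\gamma/4]
$$
that contains none of them. Note that $\beta\ge10\zeta$ and $\mu\beta\ge6\zeta$.

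**Lemma 14.** *If $R_a\ge R_*$ and $m(w_a)\ge\mu R_a$, then $\gamma_t\ge\gamma/2$ throughout the window. If the window is complete, then $R_b\ge R_*$ and $m(w_b)\ge\mu R_b$.*

**Proof.** Each step of the window starts within $\zeta R_a$ of $w_a$ and has $\eta_t\le2\zeta^{14D}R_a$. So all iterates of the window are within $2\zeta R_a$ of $w_a$. The function $m(w)-\mu\|w\|$ is $2$-Lipschitz, and so $m(w_t)\ge\mu R_t-4\zeta R_a$. By Lemmas 5(1) and 6(2),
$$
\rho(w_t)\ge m(w_t)-1-\log(2n)\ge\mu R_t-5\zeta R_a.
$$
Thus $\gamma_t\ge\mu-10\zeta\ge\gamma/2$. By (4), the norm does not decrease during the window.

Suppose that the window is complete, and let $\bar g=(w_b-w_a)/T$. By Lemma 9 and (7), each $g_t$ with $a\le t<b$ is within $2\zeta$ of $K=\partial_{3\zeta R_a}m(w_a)$. Hence so is $\bar g$.

Every $c\in K$ has $c\cdot w_a\ge(\mu-3\zeta)R_a$. So the distance from the origin to $K$ is greater than $\mu-\beta$. By the choice of $\mu$, it is then at least $\mu+\beta$. It follows that $\|\bar g\|\ge\mu+\beta/2$.

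Since $T\ge\zeta R_a\ge\zeta R_*$, we have $\eta_t\le\delta T/8$ and $\Gamma\le\delta T/4$. Apply Lemma 11 with $H=m$ and $\xi=2\zeta$, and use $R_b\le R_a+T\|\bar g\|$:
$$
m(w_b)-\mu R_b\ge T\big(\|\bar g\|^2-3\zeta-\mu\|\bar g\|\big)\ge T(\mu\beta/2-3\zeta)\ge0.\qquad∎
$$

**Proof of Proposition 12.** Consider first the windows that start with norm below $R_*$. At the end of any of them, $R_b/R_1\le2R_*\le\zeta^{-7D}$. Lemma 13 and induction give
$$
\gamma_b\ge\gamma-\frac{20\zeta}\gamma\log\frac{R_b}{R_1}\ge\gamma-\frac{140D\sqrt\zeta}{\gamma}\ge\frac{3\gamma}4,
$$
where we used $\log(1/\zeta)\le\zeta^{-1/2}$. So the first window that starts with $R_a\ge R_*$, if there is one, has $m(w_a)\ge\rho(w_a)\ge\mu R_a$. Lemma 14 then applies to it and to all later windows. ∎

**Proof of Theorem 2.** We show by induction that $\gamma_t\ge\gamma/2$. Suppose that this holds up to time $t$. By (4) and Lemma 6(3), each step $j\le t$ that was not enlarged has
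$$
0\le\eta_j\le4Q\log(1/L_j)\le8QR_j\le\zeta^{14D}R_j,
$$
since $Q\le\zeta^{15D}$. Apply Proposition 12 from the end of the most recent enlarged step, or from $w_1$ if there is none. This gives $\gamma_{t+1}\ge\gamma/2$.

Every step, enlarged or not, has $\eta_t\ge2Q\log(1/L_t)\ge2Q\rho(w_t)\ge Q\gamma R_t$. By (4), $R_{t+1}\ge(1+Q\gamma^2/2)R_t$. The theorem follows from $L_t\le e^{-\gamma R_t/2}/n$. ∎

## 5 Proof of Theorem 3

We place XOR data on a small circle of the sphere. Any step that is long compared with the weights then lands in a region where the gradient vanishes.

The inputs $(\pm r,0,\sqrt{1-r^2})$ have label $1$, and the inputs $(0,\pm r,\sqrt{1-r^2})$ have label $-1$. After appending a $1$ for the bias, they become $e\pm re_1$ and $e\pm re_2$, where $e=(0,0,\sqrt{1-r^2},1)$ and $\|e\|^2=2-r^2$. Consider parameters for which the two positive units and the two negative units are, respectively,
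$$
(v_i,b_i)=\pm\frac{A_t}{r}e_1+\frac{B_t}{2-r^2}\,e,\qquad(v_i,b_i)=\pm\frac{A_t}{r}e_2+\frac{B_t}{2-r^2}\,e,
$$
with $A_t>0$. Each unit has pre-activations $B_t\pm A_t$ on the two examples of its own sign, and $B_t$ on the other two. All four examples have margin
$$
z_t=\phi_0(B_t+A_t)+\phi_0(B_t-A_t)-2\phi_0(B_t)=\max\{A_t-|B_t|,0\}.
$$

Start from $A_1=A$ and $B_1=0$. Then $L_1=\ell(A)$ and $2\sqrt p\,\|\theta^{(1)}\|=4\sqrt2A/r$. By Lemma 5(1), $A/4\le A-\log8\le\ell^{-1}(4L_1)\le A$. This gives the bounds on $\gamma(\theta^{(1)})$.

A gradient step preserves the form of the parameters. With $\beta_t=\alpha_t|\ell'(z_t)|/4$,
$$
\begin{aligned}
A_{t+1}&=A_t+\beta_tr^2\big(\phi_0'(B_t+A_t)-\phi_0'(B_t-A_t)\big),\\
B_{t+1}&=B_t+\beta_t(2-r^2)\big(\phi_0'(B_t+A_t)+\phi_0'(B_t-A_t)-2\phi_0'(B_t)\big).
\end{aligned}
$$
Call iterate $t$ *live* if $-A_t<B_t\le A_t$. At an iterate that is not live, the gradient is zero and the loss is $\log2$. The claimed bound then holds from that time on.

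At a live iterate, $A_{t+1}=A_t+\beta_tr^2$ and $|B_{t+1}-B_t|=\beta_t(2-r^2)$. If the next iterate is also live, then
$$
\beta_t(2-r^2)\le A_t+A_{t+1}=2A_t+\beta_tr^2.
$$
So $\beta_t\le A_t/(1-r^2)$, and $A_{t+1}\le A_t/(1-r^2)\le(1+2r^2)A_t$. Hence every live iterate has $z_t\le A(1+2r^2)^{t-1}$. The bound follows from $L_t=\ell(z_t)\ge e^{-z_t}/2$. ∎

## 6 Additional Related Work

Step-sizes that grow roughly like $1/L_t$ were studied for linear predictors in [NLG+19, JT21], and for smooth homogeneous networks in [LL20]. Taheri and Thrampoulidis [TT23] used them to obtain linear convergence for two-layer networks on separable data. Large step-sizes accelerate logistic regression [WBTY24, GL26], and a fixed number of large steps suffices in the multiclass case [MB26].

Nguyen, Yadav, Mody and Schmidt [NYMS26] studied a two-neuron ReLU model on three points that are not linearly separable. They proved a rate of $1/(t\log t)$ for a growing step-size, and showed that a few large steps give very small loss from certain initial points. Their model has an active cone and an absorbing dead region, and the example in Section 5 has a similar structure.

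The proof of Theorem 2 draws on work on the subgradient method. A level that is not a critical value serves as a barrier in the stability results of Josz and Lai [JL23]. Lai and Song [LS25] and Chzhen and Schechtman [CS26] divide a trajectory according to the strata that it approaches at different scales. The constants in those results depend on the particular function, whereas Lemma 10 depends only on the dimension and the number of hyperplanes. The bases of maximum determinant in its proof are the barycentric spanners of Awerbuch and Kleinberg [AK08].

## 7 Discussion

We have determined the optimal dependence on the target loss for gradient descent on two-layer networks with fixed output weights, once the loss is of order $1/n$. The answer changes when the corner of the ReLU is smoothed by any positive amount. Our upper bounds can be applied after any first phase that achieves (1), such as the single step from random initialization on clustered data in [CLB21a, Theorem 2(a)].

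We have not determined the optimal dependence on the other parameters. The bound of Theorem 1(b) is exponential in $1/\gamma^2$, and we do not know whether a polynomial bound holds. The constant in Theorem 2 is very small for large networks, and Theorem 3 matches that theorem only in its dependence on $\varepsilon$.

The lower bound uses a symmetric initial point and fixed output weights. We do not know whether it holds for typical initial points, or in the setting of Theorem 4.

## Appendix A: Omitted Proofs from Section 3.2

### A.1 Proof of Lemma 5

1. The upper bound holds because $\ell$ is decreasing. If $z_0=\min_sz_s-\log(2n)\ge0$, then $\sum_s\ell(z_s)\le e^{-z_0}/2\le\ell(z_0)$.
2. Let $r=\|z-z'\|_\infty$. By (3), $\ell(\psi(z'))\le e^r\ell(\psi(z))\le\ell(\psi(z)-2r)$.
3. Differentiating gives $S(z)=\sum_s|\ell'(z_s)|/|\ell'(\psi(z))|$. This is at least $1$ because $|\ell'|=1-e^{-\ell}$ and $x\mapsto1-e^{-x}$ is subadditive on $[0,\infty)$.
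4. The function $\log|\ell'|$ is $1$-Lipschitz. So, with $r$ as above, $\lambda_s(z')\ge e^{-2r}\lambda_s(z)$. Hence the $\ell_1$ distance is at most $2(1-e^{-2r})\le4r$.
5. We have $\lambda_s(z)\le|\ell'(z_s)|/|\ell'(\min_qz_q)|$, and $e^{-x}/2\le|\ell'(x)|\le e^{-x}$ for $x\ge0$. ∎

### A.2 Proof of Lemma 6

1. We have $\nabla F_s(w)=y_s\sum_iu_i\phi_h'(x_{is}\cdot w)\,x_{is}$. The $x_{is}$ are orthogonal with squared norm $1/(2p)$. The function $\phi_h'$ takes values in $[0,1]$, and it is $1/h$-Lipschitz when $h>0$. All the claims follow.
2. Both $\phi_0(z)-\phi_h(z)$ and $z\phi_h'(z)-\phi_h(z)$ lie in $[0,h/2]$. Half of the $u_i$ have each sign, so $|F_s-F_s^0|\le\kappa$ and $|w\cdot\nabla F_s(w)-F_s(w)|\le\kappa$. Now use $\rho\le\min_sF_s-\kappa$ and $m(0)=0$.
3. Here $\sum_s\ell(F_s(w))<\log2$ and $n\ge2$. So some $s$ has $F_s(w)>\ell^{-1}(\frac12\log2)=\log(1+\sqrt2)>3/4$. Since $F_s(w)\le\|w\|$ for all $s$, we get $\|w\|\ge3/4$ and $L\ge\ell(\|w\|)\ge e^{-\|w\|}/2\ge e^{-2\|w\|}$. Finally, $nL=\ell(\rho(w)+\kappa)\le e^{-\rho(w)}$. ∎

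## Appendix B: Proof of Theorem 4

We follow Section 4, with polynomial pieces in place of linear ones. The count of distances before Lemma 14 is replaced by Yomdin's quantitative Sard theorem.

**Lemma 15** ([Yom83]; see [YC04, Chapter 1]). *Let $\Lambda$ be a real polynomial, and let $R,\xi>0$. The set $\{\Lambda(x):\|x\|\le R,\ \|\nabla\Lambda(x)\|\le\xi\}$ can be covered by intervals of length $\xi R$ whose number is bounded in terms of the degree and the number of variables only.*

In this appendix, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on the architecture.

**Definitions.** Let $w=\theta$, $F_s(w)=y_sf_w(x_s)$, $m=\min_sF_s$ and $\rho=\psi\circ F$. Define $g$ and $R_t$ as before, and let $\gamma_t=\rho(w_t)/R_t^k$ and $\mu_t=m(w_t)/R_t^k$.

Fixing an example and the on/off state of each hidden unit turns the margin into a homogeneous polynomial $P(w)=c_P\cdot w^{\otimes k}$. There are $O(n)$ such *pieces*, each with $\|c_P\|=O(1)$. At every $w$, some piece satisfies both $P(w)=F_s(w)$ and $\nabla P(w)=\nabla F_s(w)$. On the ball of radius $2$, the maps $P$, $\nabla P$, $F_s$, $m$ and $w\mapsto w^{\otimes k}$ are $O(1)$-Lipschitz. As in Lemma 6(3), some $F_s(w_1)$ exceeds $3/4$, so $R_1=\Omega(1)$.

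The iteration is $w_{t+1}=w_t+\eta_tg_t$, where $\eta_t\le QR_t^{2-k}$. If $\gamma_t>0$, then also $\eta_t\ge QR_t^{2-k}/2$. Euler's identity gives $w\cdot g(w)\ge k\rho(w)$, and so
$$
R_{t+1}\ge R_t+k\eta_t\gamma_tR_t^{k-1}.\tag{10}
$$
It suffices to prove that $\gamma_t\ge\gamma/2$ for all $t$. Indeed, (10) then gives $R_{t+1}\ge(1+Q\gamma/2)R_t$, and $L_t\le e^{-\gamma R_t^k/2}/n$.

Let $\zeta=(\gamma/n)^{C'}$, where $C'$ is large in terms of the architecture. Let $\delta=\zeta^{6D^k}$ and $R_*^k=1/(\delta\zeta^2)$. Choose $C$ so that $Q\le\delta^2\zeta^4$.

**Windows.** For a window starting at $a$, rescale by setting
$$
\hat w_t=w_t/R_a,\qquad\hat\eta_t=\eta_tR_a^{k-2},\qquad\hat g_t=\sum_s\lambda_s(F(w_t))\nabla F_s(\hat w_t).
$$
Then $\hat w_{t+1}=\hat w_t+\hat\eta_t\hat g_t$. The window ends at the first $b$ with $T=\sum_{t=a}^{b-1}\hat\eta_t\ge T_0$. Here $T_0=\zeta/R_*^k$ if $R_a<R_*$, and $T_0=\zeta$ otherwise. Within the window, $\|\hat w_t-\hat w_a\|=O(T_0)$ and $\hat\eta_t=O(Q)\le\delta T_0$, so $T\le2T_0$. Let $\bar g=(\hat w_b-\hat w_a)/T$. If a window never ends, we use only the estimates that hold within it.

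**The ascent inequality.** Redefine $\partial_rH(w)$ as the convex hull of the gradients $\nabla P(w)$ of the pieces with $|P(w)-H(w)|\le r$. Let $H=\sum_s\pi_sH_s$ be a convex combination of functions from $\{F_1,\dots,F_n,m\}$. Suppose that each $\hat g_t$ is within $O(\zeta)$ of $\sum_s\pi_s\,\partial_{\delta T}H_s(\hat w_t)$. We claim that
$$
H(\hat w_b)-H(\hat w_a)\ge T\big(\|\bar g\|^2-O(\zeta)\big).\tag{11}
$$

Let $\hat w(\tau)$ be the interpolating curve. Apply Lemma 10, in dimension $D^k$, to the curve $\hat w(\tau)^{\otimes k}/C_0$ and the $O(n^2)$ vectors $(c_P-c_{P'})/C_0$. Here $C_0=O(1)$ is a sufficiently large constant. Consider block $j$, with duration $l_j$, and with starting point $z$ and chord $\Delta_j$ in $\mathbb R^D$.

Fix $s$. Call a piece *relevant* if it equals $H_s$ somewhere on the chord, or if it is within $\delta T$ of $H_s$ at an iterate whose step overlaps the block. Two relevant pieces differ at $z$ by $O(l_j+\delta T)$, which is at most $C_0^2(4l_j+\delta T)$. By Lemma 10, their increments over the block differ by at most $C_0^2E_j$.

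The increment of a piece $P$ is $\nabla P(z')\cdot\Delta_j+O(\zeta l_j)$, for any $z'$ within $O(T)$ of $\hat w_a$. Along the chord $H_s$ is piecewise polynomial, so its increment is an average of numbers $\nabla P(z')\cdot\Delta_j$ with $P$ relevant. Therefore, for every step $t$ that overlaps the block,
$$
H(z+\Delta_j)-H(z)=\hat g_t\cdot\Delta_j+O(E_j+\zeta l_j).
$$
Averaging over the block turns $\hat g_t\cdot\Delta_j$ into $\|\Delta_j\|^2/l_j$. Summing over $j$ as in Lemma 11 proves (11).

**Windows with $R_a<R_*$.** Suppose that $\gamma_a\ge3\gamma/4$. During the window, each $F_s(w_t)$ changes by $O(T_0R_a^k)=O(\zeta)$. By Lemma 5(2), $\gamma_t\ge\gamma_a-O(\zeta)\ge\gamma/2$. Let $\nu=(\|\hat w_b\|-1)/T$. By (10),
$$
\gamma\le k\gamma_a-O(\zeta)\le\nu\le\|\bar g\|=O(1).
$$
Take $\lambda^*$ from (5) for the pair $w_a,w_b$. By Lemma 5(4), inequality (11) applies to $H=\sum_s\lambda_s^*F_s$, and its right-hand side is positive. Hence
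$$
\gamma_b\|\hat w_b\|^k\ge\gamma_a+T(\nu^2-O(\zeta))\ge\gamma_a(1+k\nu T)-O(\zeta T)\ge\gamma_a\|\hat w_b\|^k-O(\zeta T).
$$
So $\gamma_b\ge\gamma_a-O(\zeta/\gamma)\log(R_b/R_a)$. The total loss over all such windows is $O(\zeta\log(1/\zeta)/\gamma)\le\gamma/4$. By induction, $\gamma_a\ge3\gamma/4$ at the start of each of them, and at the start of the first window with $R_a\ge R_*$.

**Windows with $R_a\ge R_*$.** Suppose that $\mu_a\ge5\gamma/8$. Throughout the window, $\mu_t=\mu_a+O(\zeta)$. Lemma 5(1) gives $\gamma_t\ge\mu_t-O(\zeta)\ge\gamma/2$, so the norm does not decrease.

We have $\log(2n/\zeta)/R_a^k\le\delta T$. By Lemma 5(5), each $\hat g_t$ is therefore within $O(\zeta)$ of $\partial_{\delta T}m(\hat w_t)$. So (11) holds for $H=m$, and $\bar g$ is within $O(\zeta)$ of $\partial_{O(\zeta)}m(\hat w_a)$. Euler's identity gives $\bar g\cdot\hat w_a=k\mu_a+O(\zeta)$. Since $\|\hat w_b\|^k=1+kT\,\bar g\cdot\hat w_a+O(T^2)$,
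$$
(\mu_b-\mu_a)\|\hat w_b\|^k\ge T\big(\|\bar g-k\mu_a\hat w_a\|^2-O(\zeta)\big).
$$

Suppose that $\mu_b<\mu_a$. Then $\|\bar g-k\mu_a\hat w_a\|=O(\sqrt\zeta)$. By Carathéodory's theorem, there are pieces $P_0,\dots,P_D$ and a probability vector $\pi$ such that
$$
|P_j(\hat w_a)-\mu_a|=O(\zeta)\ \text{ for all } j,\qquad\Big\|\sum_j\pi_j\nabla P_j(\hat w_a)-k\mu_a\hat w_a\Big\|=O(\sqrt\zeta).
$$
Consider the polynomial
$$
\Lambda(w,\pi,\mu,\beta)=\mu+\sum_j\pi_j(P_j(w)-\mu)-\frac\beta2(\|w\|^2-1).
$$
The point $(\hat w_a,\pi,\mu_a,k\mu_a)$ has norm $O(1)$. At this point $\Lambda$ has value $\mu_a+O(\zeta)$ and gradient of norm $O(\sqrt\zeta)$. There are $O(n^{D+1})$ choices of the pieces. By Lemma 15, the values of $\mu_a$ at which a decrease is possible are covered by $O(n^{D+1})$ intervals of length $O(\sqrt\zeta)$. These intervals do not depend on the window.

For large $C'$, some interval $[\mu,\mu+\sqrt\zeta\,]\subset[5\gamma/8,3\gamma/4]$ avoids all of them. If $\mu_a$ lies in this interval, then $\mu_b\ge\mu_a$. If $\mu_a$ lies above it, then $\mu_b\ge\mu_a-O(\zeta)\ge\mu$. So the condition $\mu_a\ge\mu$ passes from each window to the next. It holds for the first window with $R_a\ge R_*$, where $\mu_a\ge\gamma_a\ge3\gamma/4$. Hence $\gamma_t\ge\gamma/2$ for all $t$. ∎
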